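# Optimal out-of-distribution generalisation for learning quantum channels with coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira, Zhuang and Banchi showed that two one-mode channels whose outputs agree to within $\epsilon_0$ on low energy coherent states must approximately agree on every input of bounded energy. They left open the true size of the error and the extension to several modes and to idlers. We determine the worst case error up to universal constants, for every probe energy, test energy, number of modes and value of $\epsilon_0$, with an arbitrary idler. We also find the leading constant. For a fixed probe energy and number of modes, the worst case error at average photon number $\bar n$ is
$$(1+o(1))\sqrt{8\bar n\,\frac{\ln\ln(1/\epsilon_0)}{\ln(1/\epsilon_0)}}\qquad(\epsilon_0\to0).$$
If coherent probes of all energies are allowed, the same formula holds without the double logarithm. Finally, we find the worst case growth of the error on coherent states outside the training set.

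## I. Introduction

Weak laser light is the most convenient probe of an optical device, and its outputs determine the device in principle [1, 2]. Those outputs are only ever known approximately, and the device may later be used with bright, non-classical or entangled light. We therefore need to know how much an error on the probes can grow on other inputs.

For discrete variables, out-of-distribution guarantees of this kind are known for unitaries [3], and there are obstructions for general channels [4]. For continuous variables, efficient learning protocols exist for Gaussian unitaries [5] and for several non-Gaussian families [6]. The closest work to ours is that of Pereira, Zhuang and Banchi [7], who treat arbitrary one-mode channels. They first bound the error on all coherent states by a concave function of the energy, then pass to general states through a smoothed P-representation. This shows that the test error vanishes with the training error $\epsilon_0$. They ask for tighter bounds, for a multimode version that allows an idler, and for the worst case scaling on coherent states.

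In this work, we answer these three questions with matching upper and lower bounds. The channel-independent bound of Ref. [7] decays more slowly than $(\ln\ln(1/\epsilon_0))^{-1/2}$, whereas the true rate is close to $(\ln(1/\epsilon_0))^{-1/2}$. This removes one exponential from the training precision needed for a given test accuracy.

Section II states the results. Sections III and IV derive the bounds for coherent and general inputs. Section V gives examples, including the extremal channels. Section VI discusses sample complexity and earlier work, and Section VII concludes. The remaining calculations are in the appendices.

## II. Overview

Let $\Psi$ (the target) and $\Phi$ (the learned channel) be channels from $m$ bosonic modes to an arbitrary output system. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|$ for the operator or vector norm, and $\hat n$ for the total photon number of the input modes. For $\alpha\in\mathbb C^m$, the coherent state $|\alpha\rangle$ has average photon number $|\alpha|^2$. We assume that training has achieved
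$$\big\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\big\|_1\le\epsilon_0\quad\text{for all }|\alpha|\le\tau,\tag{1}$$
where $0<\epsilon_0<2$ and $0<\tau\le\infty$. Throughout,
$$L=\ln(2/\epsilon_0).$$

We study two worst case errors, each a supremum over all pairs of channels obeying Eq. (1):

1. $W_{\rm coh}(r)$ is the supremum of $\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\|_1$ over $|\alpha|\le r$.
2. $W(\bar n)$, for $\bar n>0$, is the supremum of $\|((\Psi-\Phi)\otimes\mathrm{id})[\rho]\|_1$ over all states $\rho$ of the input and an idler with $\mathrm{Tr}[\hat n\rho]\le\bar n$.

Thus $W$ is the worst case energy-constrained diamond norm [8, 9]. Both errors are at most $2$.

### A. Main results: Coherent states

**Theorem 1.** For every $m$ and $\tau\le r<\infty$,
$$W_{\rm coh}(r)\le\epsilon_0\,e^{\kappa\,\mathrm{arcosh}(r/\tau)},\qquad\kappa=\min_{h>0}\frac{L+2\tau^2\sinh^2h}{h}.\tag{2}$$
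Fix $\tau<r_0<\infty$. As $\epsilon_0\to0$, uniformly in $m$ and $r\ge r_0$,
$$\ln\frac{W_{\rm coh}(r)}{\epsilon_0}=(1+o(1))\,L\,\min\Big\{1,\frac{2\,\mathrm{arcosh}(r/\tau)}{\ln L}\Big\}.\tag{3}$$

At any fixed energy, the worst case error is therefore $\epsilon_0^{1-o(1)}$. At energy $r^2=L^b$, with $0<b<1$, it is $\epsilon_0^{1-b+o(1)}$.

### B. Main results: General states

For general inputs, the answer depends on one photon number scale, $K$, defined by
$$T=\min\{\tau^2,L\},\qquad\Lambda=1+\ln\frac{m+L}{T},\qquad K=\max\Big\{1,\frac L\Lambda\Big\}.$$
Note that $\Lambda\ge1$.

**Theorem 2.** For all $m$, $\tau$, $\epsilon_0$ and $\bar n$,
$$\max\Big\{\epsilon_0,\ \min\Big\{2,\frac25\sqrt{\frac{\bar n}K}\Big\}\Big\}\le W(\bar n)\le\epsilon_0+50\sqrt{\frac{\bar n}K}.$$

Hence $W(\bar n)$ equals $\min\{2,\epsilon_0+\sqrt{\bar n/K}\}$ up to universal factors. For large $K$, we obtain the exact curve in two regimes.

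**Theorem 3.** Consider a sequence of parameters $(\epsilon_0,\tau,m)$ along which $K\to\infty$. In each of the following cases,
$$(1-o(1))F(\bar n)\le W(\bar n)\le\epsilon_0+(1+o(1))F(\bar n),$$
where the $o(1)$ terms do not depend on $\bar n$.

(a) If $\Lambda\to\infty$, then
$$F(\bar n)=2\sqrt{x(2-x)},\qquad x=\min\{1,\bar n/K\}.$$

(b) If $\tau^2/L\to\infty$ (including $\tau=\infty$) and $m/L\to0$, then
$$F(\bar n)=\min\big\{2,\sqrt{8\bar n/L}\big\}.$$

The lower bounds need no idler, and the one in (a) is achieved by unitary channels.

Case (a) contains the setting of Ref. [7]. For fixed $m$ and fixed finite $\tau$, we have $K\sim L/\ln L$, which gives the formula in the abstract.

Case (b) gives the optimal asymptotic form of Theorem 3 of Ref. [7], whose hypothesis is a concave bound on all coherent states.

**Corollary 3.1.** Fix $m$ and $\bar n$. Suppose $\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\|_1\le f(|\alpha|^2)$ for all $\alpha$, with $f$ concave, and put $\ell=\ln(1/f(1))$. As $\ell\to\infty$, every input with average photon number at most $\bar n$, with or without an idler, has output distance at most
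$$(1+o(1))\sqrt{8\bar n/\ell}.$$
The constant $8$ is optimal.

*Proof.* A non-negative concave function on $[0,\infty)$ obeys $f(x)\le\max\{1,x\}f(1)$. Apply Theorem 3(b) with $\tau=\ell$ and $\epsilon_0=\ell^2e^{-\ell}$, so that $L\sim\ell$. For optimality, take $f$ constant and use the lower bound with $\tau=\infty$. ∎

## III. Out-of-distribution generalisation for coherent states

We first replace the pair of channels by one observable. Call a Hermitian operator $X$ on the input and idler *admissible* if
$$\|X\|\le1,\qquad\|\langle\alpha|X|\alpha\rangle\|\le e^{-L}\quad\text{for }|\alpha|\le\tau.$$
Here $\langle\alpha|X|\beta\rangle$ is an operator on the idler.

Suppose Eq. (1) holds and $O$ is a Hermitian contraction on the output and idler. Then $X=\frac12((\Psi-\Phi)^*\otimes\mathrm{id})[O]$ is admissible. Indeed, the dual of a channel contracts the operator norm, and for unit idler vectors $\chi,\chi'$,
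$$|\langle\alpha,\chi|X|\alpha,\chi'\rangle|\le\tfrac12\big\|(\Psi-\Phi)[|\alpha\rangle\langle\alpha|]\otimes|\chi'\rangle\langle\chi|\big\|_1\le e^{-L}.$$
The output distance on $\rho$ is the supremum of $2\mathrm{Tr}[X\rho]$ over $O$. After purifying $\rho$, it therefore suffices to bound $2|\langle\psi|X|\psi\rangle|$ for admissible $X$.

Conversely, an admissible $X$ with no idler defines two channels with qubit outputs,
$$\Psi[\rho]=\tfrac12\big(\mathrm{Tr}[\rho]\,I+\mathrm{Tr}[X\rho]\,\sigma_z\big),\qquad\Phi[\rho]=\tfrac12\big(\mathrm{Tr}[\rho]\,I-\mathrm{Tr}[X\rho]\,\sigma_z\big).\tag{4}$$
Both perform the measurement $\{(I\pm X)/2\}$, and they record the outcome with opposite labels. They obey Eq. (1), and their output distance is $2|\mathrm{Tr}[X\rho]|$.

**Lemma 4.** Let $X$ be admissible and $h>0$.

(i) If $|\alpha|=\tau\cosh u$ with $0\le u\le h$, then
$$\ln\|\langle\alpha|X|\alpha\rangle\|\le-L+\frac uh(L+2\tau^2\sinh^2h).$$

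(ii) Put $\mu=(\alpha+\beta)/2$ and $y=|\alpha-\beta|/2$. If $\sigma>0$ obeys $|\mu|+\sigma\le\tau$ and $y\le\sigma h$, then
$$\ln\|\langle\alpha|X|\beta\rangle\|\le-L-2y^2+\frac y{\sigma h}(L+2\sigma^2\sinh^2h).$$

*Proof.* Take $\mu$ and $\sigma$ with $|\mu|+\sigma\le\tau$, and a unit vector $v\in\mathbb C^m$. Define
$$g(z)=\frac{\langle\mu+\bar zv|X|\mu+zv\rangle}{\langle\mu+\bar zv|\mu+zv\rangle}.$$
The normalisations of the coherent states cancel and the denominator never vanishes, so $g$ is entire. Since $|\langle\alpha|\beta\rangle|=e^{-|\alpha-\beta|^2/2}$, we have $\|g(z)\|\le e^{2(\mathrm{Im}\,z)^2}$. On $[-\sigma,\sigma]$, we have $\|g\|\le e^{-L}$.

Apply Hadamard's three lines theorem to the matrix elements of $g(\sigma\cos z)$ on the strip $0\le\mathrm{Im}\,z\le h$. They are bounded there by periodicity. On the upper edge, $|\mathrm{Im}\cos z|\le\sinh h$. Hence, for real $\theta$ and $0\le u\le h$,
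$$\ln\|g(\sigma\cos(\theta+iu))\|\le-L+\frac uh(L+2\sigma^2\sinh^2h).$$

For (i), take $\mu=0$, $\sigma=\tau$, $v=\alpha/|\alpha|$ and $\theta=0$.

For (ii), choose $v$ with $iyv=(\beta-\alpha)/2$, so that $g(iy)=\langle\alpha|X|\beta\rangle/\langle\alpha|\beta\rangle$. Take $\theta=-\pi/2$ and $u=\mathrm{arsinh}(y/\sigma)\le y/\sigma$, and use $|\langle\alpha|\beta\rangle|=e^{-2y^2}$. ∎

Let $h$ attain the minimum in Eq. (2), and put $u=\mathrm{arcosh}(r/\tau)$. If $u\le h$, part (i) gives Eq. (2). If $u>h$, then $\kappa u\ge L$, so the right hand side of Eq. (2) is at least $2$. This proves Eq. (2). Equation (3) is proven in Appendix A.

## IV. Out-of-distribution generalisation for general states

Let $P_j$ project onto total photon number $j$. We show that the block $P_jXP_k$ is small when $j+k$ is below about $2K$. In particular, coherences with the vacuum are controlled up to twice the photon number at which control of the populations is lost. Truncating the input at one photon number would discard this information, which is needed for the sharp constant.

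### A. Photon number blocks

The $j$-photon sector is the symmetric subspace of $(\mathbb C^m)^{\otimes j}$. Its dimension is $d_j=\binom{m+j-1}{j}=(m)_j/j!$, where $(m)_j=m(m+1)\cdots(m+j-1)$. Define $c_j(s)>0$ by
$$c_j(s)^2=e^{s^2}(m)_j\,s^{-2j}$$
for $s>0$. When $j=0$, we also allow $s=0$, with $c_0(0)=1$.

**Lemma 5.** If $\|\langle\alpha|X|\beta\rangle\|\le B$ whenever $|\alpha|=s$ and $|\beta|=s'$, then
$$\|P_jXP_k\|\le B\,c_j(s)\,c_k(s').$$

*Proof.* Let $d\alpha$ be the uniform probability measure on the sphere $|\alpha|=s$. By Schur's lemma,
$$\int|\alpha\rangle\langle\alpha|\,d\alpha\;P_j=c_j(s)^{-2}P_j.$$
For a unit vector $\psi=P_j\psi$ of the input and idler, let $\psi_\alpha=\langle\alpha|\psi\rangle$, which is an idler vector. Then
$$\psi=c_j(s)^2\int|\alpha\rangle\otimes\psi_\alpha\,d\alpha,\qquad\int\|\psi_\alpha\|\,d\alpha\le\Big(\int\|\psi_\alpha\|^2d\alpha\Big)^{1/2}=c_j(s)^{-1}.$$
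Write a unit vector $\psi'=P_k\psi'$ in the same way, and substitute both expressions into $\langle\psi|X|\psi'\rangle$. ∎

Take $0<s\le\min\{\tau/2,\sqrt L\}$, $h\ge1$ and an integer $1\le D\le L+1$. For $|\alpha|=|\beta|=s$, Lemma 4(ii) applies with $\sigma=s$ and allows $\ln B=-L+L/h+2s^2\sinh^2h$. There are at most $D^2$ pairs with $j+k<D$, and $(m)_j\le(m+L)^j$ for $j<D$. Lemma 5 therefore gives $\sum_{j+k<D}\|P_jXP_k\|\le\eta_D$, where
$$\ln\eta_D=2\ln D+\frac{D-1}2\ln\frac{m+L}{s^2}-L+\frac Lh+s^2\cosh2h.\tag{5}$$

### B. From blocks to arbitrary inputs

**Lemma 6.** Let $w_0,w_1,\dots$ be positive numbers. Let $Z$ be a bounded operator with $P_jZP_k=0$ whenever $w_jw_k<1$. Then
$$|\langle\psi|Z|\psi\rangle|\le\|Z\|\sum_jw_j\|P_j\psi\|^2.$$

*Proof.* For $t>0$, put $A_t=\sum_{j:\,1/w_j>t}P_j$ and $B_t=\sum_{k:\,w_k>t}P_k$. If $1/w_j>t\ge w_k$, then $w_jw_k<1$. Hence $A_tZ=A_tZB_t$, and
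$$\|A_tZ\psi\|^2\le\|Z\|^2\|B_t\psi\|^2.$$
Integrating over $t\in(0,\infty)$ gives
$$\sum_jw_j^{-1}\|P_jZ\psi\|^2\le\|Z\|^2\sum_kw_k\|P_k\psi\|^2.$$
Now apply the Cauchy–Schwarz inequality to $\sum_j\langle w_j^{1/2}P_j\psi|w_j^{-1/2}P_jZ\psi\rangle$. ∎

Suppose $S$ is a finite set of pairs such that $\sum_{(j,k)\in S}\|P_jXP_k\|\le\eta$ for every admissible $X$. Suppose also that $w_jw_k\ge1$ outside $S$. Removing the blocks in $S$ from $X$ leaves an operator of norm at most $1+\eta$, to which Lemma 6 applies.

To bound the removed blocks, note that $\|P_0XP_0\|\le e^{-L}$. Also, a unit vector with average photon number at most $\bar n$ obeys $\|P_j\psi\|\le\min\{1,\sqrt{\bar n}\}$ for $j\ge1$. Therefore
$$2|\langle\psi|X|\psi\rangle|\le\epsilon_0+2\eta\min\{1,\sqrt{\bar n}\}+2(1+\eta)\sum_jw_j\|P_j\psi\|^2.\tag{6}$$
We use weights $w_j=a+bj$ with $a>0$ and $b\ge0$, for which the last sum is at most $a+b\bar n$. There are two choices of $S$.

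**The set $S=\{j+k<D\}$.** Define
$$Q(p)=\begin{cases}4\sqrt{p(1-p)},&0\le p\le\frac12,\\2,&p\ge\frac12.\end{cases}$$
This function is non-decreasing and concave, and it obeys
$$\min\{2,\sqrt{8p}\}\le Q(p)\le4\sqrt p,\qquad Q(\lambda p)\le\lambda Q(p)\quad(\lambda\ge1).\tag{7}$$
Outside $S$, we have $w_jw_k\ge a(a+bD)$. Put $p=\bar n/D$. For $p<\frac12$, choose $a=\sqrt{p/(1-p)}$ and $bD=a^{-1}-a$. For $p\ge\frac12$, choose $a=1$ and $b=0$. In both cases, $a(a+bD)=1$ and $2(a+b\bar n)=Q(p)$. By Eq. (7), $2\min\{1,\sqrt{\bar n}\}\le\sqrt D\,Q(p)$, so Eq. (6) yields
$$W(\bar n)\le\epsilon_0+\big(1+2\sqrt D\,\eta_D\big)\,Q(\bar n/D).\tag{8}$$

**The set $S=\{\sqrt j+\sqrt k<\xi\}$, with $\xi\ge1$.** Choose $a=\sqrt{\bar n}/\xi$ and $b=1/(\xi\sqrt{\bar n})$. Outside $S$, the Cauchy–Schwarz inequality gives
$$w_jw_k\ge ab(\sqrt j+\sqrt k)^2\ge1.$$
The constant weights $w_j=1$ are also allowed. Taking the better choice in Eq. (6), we get
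$$W(\bar n)\le\epsilon_0+(1+2\xi\eta)\min\{2,4\sqrt{\bar n}/\xi\}.\tag{9}$$

The upper bounds in Theorems 2 and 3 follow from Eqs. (8) and (9), with the parameters chosen in Appendix B.

## V. Examples and tightness of the bounds

### A. Extremal channels

The worst channels for weak probes differ only through a state that those probes barely overlap. For one mode, a Fock state suffices. For many modes, we use the fact that typical symmetric states are far from every product state, as shown by Friedland and Kemp [10]. Appendix C proves the version we need.

**Lemma 7.** For all $m,D\ge1$, there is a $D$-photon state $|\phi\rangle$ such that, for all $\alpha$,
$$|\langle\alpha|\phi\rangle|^2\le e\,m(D+1)\,e^{-|\alpha|^2}\Big(\frac{e|\alpha|^2}{m+D-1}\Big)^D.$$

Consider two pairs of channels:

1. the measurement channels of Eq. (4), with $X=|0\rangle\langle\phi|+|\phi\rangle\langle0|$;
2. the identity channel and the unitary $I-2|\phi\rangle\langle\phi|$.

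The input $\sqrt{1-p}\,|0\rangle+\sqrt p\,|\phi\rangle$, with $p=\min\{\frac12,\bar n/D\}$, has average photon number at most $\bar n$. For either pair, its output distance is $4\sqrt{p(1-p)}$. Whenever one of the pairs obeys Eq. (1), we thus have
$$W(\bar n)\ge Q(\bar n/D),\tag{10}$$
which has the same form as Eq. (8).

Appendix D finds suitable values of $D$. It also treats bright probes, for which the extremal input is a superposition of two distant coherent states.

### B. Particular input states

We can also find the worst case exponents for the three families of states studied in Ref. [7]. Fix $m=1$, a finite $\tau$ and the input state, and let $\epsilon_0\to0$.

For a Fock state $|j\rangle$, use Eq. (5) with $D=2j+1$, $s^2=T/\Lambda$ and $h=\frac14\ln\Lambda$. The output distance is at most $2\eta_D=\epsilon_0^{1-o(1)}$. The observable $X=e^{-L}I$ gives distance $\epsilon_0$, so the exponent is optimal.

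Next, suppose the photon number distribution obeys $p_j\le t^{j+o(j)}$ for some $0<t<1$, with equality along even $j$. Then the worst case output distance is
$$t^{(1+o(1))L/\ln L}.$$
This covers squeezed vacuums, where $t$ is the hyperbolic tangent of the squeezing parameter. It also covers single-photon-added thermal states, where $t=q/(1+q)$ and $q$ is the thermal photon number.

For the upper bound, fix $0<\delta<1$ and $1<z<1/t$. Use Eq. (6) with $S=\{j+k<D\}$, $D=\lfloor2(1-\delta)K\rfloor$ and $w_j=z^{j-D/2}$. Appendix B gives $\eta_D\le e^{-\delta L+o(L)}$, and $\sum_jp_jz^j$ is finite, so the distance is $O(z^{-(1-\delta)K})$. Now let $\delta\to0$ and $z\to1/t$.

For the lower bound, take $X=|k\rangle\langle k|$, with $k$ even and $k\sim(1+\delta)K$. This is eventually admissible, since $\tau^{2k}/k!\le e^{-L}$, and it gives distance $2p_k$.

## VI. Learning and discrimination interpretations and comparison with existing works

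In channel discrimination, Theorem 3 gives the energy at which a quantum probe can almost perfectly separate two channels that coherent probes barely distinguish. For fixed $m$, the threshold is $\bar n\sim L/\ln L$ when the coherent probes have fixed maximum energy. It is $\bar n\sim L/2$ when their energy is unrestricted.

In learning, Theorem 2 determines the cost of using only weak probes.

**Corollary 2.1.** Fix $m$, $\bar n$, a finite $\tau$ and a finite output dimension of at least $2$. Let $N(\zeta)$ be the number of coherent probes with $|\alpha|\le\tau$ needed to learn an arbitrary channel to error $\zeta$ in the energy-constrained diamond norm, with probability at least $2/3$. Adaptive choices of amplitude and joint measurements of the outputs are allowed. Then, as $\zeta\to0$,
$$\ln N(\zeta)=\Theta\big(\zeta^{-2}\ln(1/\zeta)\big).$$

*Proof.* If $K=\Theta(\zeta^{-2})$, then $L=\Theta(\zeta^{-2}\ln(1/\zeta))$.

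For the upper bound, choose $\epsilon_0$ so that $K$ is a sufficiently large multiple of $\zeta^{-2}$. Estimate the outputs to trace norm error $\epsilon_0/4$ on an $\epsilon_0/8$-net of the ball $|\alpha|\le\tau$. This takes $\mathrm{poly}(1/\epsilon_0)$ probes. Since $\||\alpha\rangle\langle\alpha|-|\beta\rangle\langle\beta|\|_1\le2|\alpha-\beta|$, any channel within $\epsilon_0/4$ of the estimates obeys Eq. (1), and Theorem 2 applies.

For the lower bound, let $K$ be a sufficiently small multiple of $\zeta^{-2}$. Appendix D gives two channels with qubit outputs that obey Eq. (1) and are more than $2\zeta$ apart. A successful learner distinguishes them, so its two final states differ by at least $2/3$ in trace norm. Replacing one channel by the other, one use at a time, bounds this difference by $N\epsilon_0$. ∎

We now compare with Theorem 3 of Ref. [7]. Given a concave bound $f$ on coherent states, it bounds the one-mode output distance by
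$$Af(x)+4\sqrt{s(1+2\bar n)}+4\sqrt{\frac{\bar n}M},\qquad A=\frac{2M(1-s)^M}{s^{M-1}(1-2s)},\quad x=\frac{s(1-s)(M+1)}{1-2s},$$
where $M$ is a positive integer, $s<\frac12$ and $(1-s)(1-2s)>s(M-1)$. For $M\ge2$, both $A$ and $Ax$ are at least $2(M-1)^{M-1}$. Concavity gives $f(x)\ge\min\{1,x\}f(1)$. A non-trivial bound therefore requires $(M-1)^{M-1}<1/f(1)$. For fixed $\bar n$, the bound is then at least $(4-o(1))\sqrt{\bar n\ln\ell/\ell}$, so Corollary 3.1 improves it by an unbounded factor.

The gain is much larger when only Eq. (1) is known, with $\tau$ fixed. Put $n=\lceil L\rceil$. For large $L$, the observable $X=\sum_{j\ge n}P_j$ is admissible, since $\tau^{2n}/n!\le e^{-L}$. It gives output distance at least $1$ at $|\alpha|^2=2n$. Every concave $f$ valid for all pairs obeying Eq. (1) must therefore have $f(1)\ge1/(2n)$. Even with the best such $f$, the bound of Ref. [7] is at least
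$$(4-o(1))\sqrt{\bar n\,\frac{\ln\ln L}{\ln L}},$$
whereas the true value is $(1+o(1))\sqrt{8\bar n\ln L/L}$.

Analyticity in the coherent amplitude already underlies coherent state process tomography [2]. The use of ellipses and Chebyshev polynomials to quantify analytic continuation is classical; see Refs. [11–13] for stable extrapolation of scalar functions and related logarithmic stability estimates. Lemma 4 and Appendix A adapt those ideas. Lemmas 5 and 6 turn them into sharp bounds for entangled inputs.

## VII. Conclusion

We have determined how far apart two bosonic channels can be when they nearly agree on a ball of coherent states. Up to universal constants, the answer is $\min\{2,\epsilon_0+\sqrt{\bar n/K}\}$, for any number of modes and with an idler. Faster generalisation requires further assumptions on the channels or on the test states. For weak probes, assuming unitarity does not even improve the leading constant.

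The leading constant remains open outside the two regimes of Theorem 3, for instance when $\tau^2$ is proportional to $L$ and $m$ is fixed. We have also not optimised the numerical constants in Theorem 2. At finite $\epsilon_0$, Eqs. (5) and (8) can be optimised directly.

## Appendix A: Worst case scaling for coherent states

Taking $h=\frac12\ln(L/\ln L)$ in Eq. (2) gives $\kappa\le(2+o(1))L/\ln L$. Together with $W_{\rm coh}\le2$, this proves the upper bound in Eq. (3).

For the lower bound, we use only the first mode. Fix $0<\delta<1$, put $n=\lfloor2(1-\delta)L/\ln L\rfloor$, and let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Expand
$$\mathsf T_n\Big(\frac{\alpha+\bar\alpha}{2\tau}\Big)=\sum_{j+k\le n}t_{jk}\bar\alpha^j\alpha^k,\qquad\text{and set}\qquad X=e^{-L}\sum_{j+k\le n}t_{jk}\sqrt{j!\,k!}\,|j\rangle\langle k|.$$
The $t_{jk}$ are real and symmetric, so $X$ is Hermitian. By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$. Hence
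$$\|X\|\le e^{-L}\sqrt{n!}\,\big(3\max\{1,\tau^{-1}\}\big)^n=e^{-\delta L+o(L)}.$$
Moreover, $\langle\alpha|X|\alpha\rangle=e^{-L-|\alpha|^2}\mathsf T_n(\mathrm{Re}\,\alpha/\tau)$, so $X$ is admissible for large $L$. At $\alpha=r=\tau\cosh u$, we obtain
$$\ln(W_{\rm coh}(r)/\epsilon_0)\ge nu-r^2-\ln2.$$

Put $r_1=\sqrt{L/\ln L}$. The ratio $(r^2+\ln2)/u$ is $O(\sqrt L)$ for $r_0\le r\le L^{1/4}$, and $O(L/\ln^2L)$ for $L^{1/4}\le r\le r_1$. Both are $o(n)$, so the lower bound is $(1-o(1))nu$ uniformly on $[r_0,r_1]$. At $r_1$, it equals $(1-\delta-o(1))L$, and monotonicity of $W_{\rm coh}$ covers $r>r_1$. Letting $\delta\to0$ proves Eq. (3). ∎

## Appendix B: Upper bounds for general states

**Theorem 2.** In Eq. (5), take $h=2$, $s^2=T/110$ and $D=\lceil K/17\rceil$. Then $D-1\le L/(17\Lambda)$. Since $\cosh4<27.5$, the last three terms of Eq. (5) sum to at most $-L/4$. Using $\ln D\le(D-1)\ln2$ and $\Lambda\ge1$,
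$$\ln(\sqrt D\,\eta_D)\le(D-1)\Big(\frac52\ln2+\frac{\Lambda-1+\ln110}2\Big)-\frac L4\le4.1(D-1)\Lambda-\frac L4\le0.$$
Equations (7) and (8) give $W\le\epsilon_0+12\sqrt{\bar n/D}$. The claim follows from $12\sqrt{17}<50$. ∎

**Theorem 3(a).** Here $K=L/\Lambda$ eventually, and $L\to\infty$. Fix $0<\delta<1$ and take
$$s^2=T/\Lambda,\qquad h=\tfrac14\ln\Lambda,\qquad D=\lfloor2(1-\delta)K\rfloor.$$
These eventually meet the conditions of Eq. (5). We have $L/h=o(L)$ and $s^2\cosh2h\le L/\sqrt\Lambda=o(L)$. Also, $\ln((m+L)/s^2)=\Lambda-1+\ln\Lambda$. Therefore
$$\ln(\sqrt D\,\eta_D)\le(1-\delta)K(\Lambda+\ln\Lambda)-L+o(L)=-\delta L+o(L).$$
By Eqs. (7) and (8),
$$W(\bar n)\le\epsilon_0+\frac{1+o(1)}{1-\delta}\,Q\Big(\frac{\bar n}{2K}\Big),$$
uniformly in $\bar n$. Since $Q(\bar n/(2K))=F(\bar n)$ and $\delta$ is arbitrary, the claim follows. ∎

**Theorem 3(b).** Fix $0<\delta<1$, and fix $h>0$ with $\sinh^2h\le(1+\delta^2/2)h^2$. Put
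$$\xi=(1-\delta)\sqrt{2L},\qquad\sigma=h^{-1}\sqrt{L/2}.$$
Suppose $\sqrt j+\sqrt k<\xi$, $|\alpha|=\sqrt j$ and $|\beta|=\sqrt k$. In Lemma 4(ii), both $|\mu|$ and $y$ are at most $\xi/2$. Since $\tau^2/L\to\infty$, eventually $|\mu|+\sigma\le\tau$. With $t=y/(\sigma h)\le1-\delta$, the lemma gives
$$\ln\|\langle\alpha|X|\beta\rangle\|\le-L-t^2L+t\big(2+\tfrac12\delta^2\big)L\le-(1-t)^2L+\tfrac12\delta^2L\le-\tfrac12\delta^2L.$$

For $1\le j\le2L$, the bound $j!\le e\sqrt j\,(j/e)^j$ gives $c_j(\sqrt j)^2\le e\sqrt j\,d_j$. Since $m=o(L)$,
$$d_j\le\binom{m+j}m\le\big(e(1+2L/m)\big)^m=e^{o(L)}.$$
There are at most $(2L+1)^2$ relevant pairs $(j,k)$. By Lemma 5, Eq. (9) therefore holds with $\eta=e^{-\delta^2L/2+o(L)}$. Thus $\xi\eta\to0$, and letting $\delta\to0$ proves the claim. ∎

## Appendix C: A state with small overlap with all coherent states

We prove Lemma 7. For a unit vector $\phi$ in the $D$-photon sector, put $G(v)=\langle v^{\otimes D}|\phi\rangle$ on the unit sphere of $\mathbb C^m$. Let $\chi$ be the projection of $\phi^{\otimes m}$ onto the symmetric subspace of $(\mathbb C^m)^{\otimes mD}$. Then $G(v)^m=\langle v^{\otimes mD}|\chi\rangle$, so Schur's lemma gives
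$$\sup_v|G(v)|^{2m}\le\|\chi\|^2=d_{mD}\int|G(v)|^{2m}dv,$$
where $dv$ is the uniform probability measure.

For uniformly random $\phi$ and fixed $v$, the mean of $|G(v)|^{2m}$ is $m!/(d_D)_m\le(m/d_D)^m$. Also, $d_{mD}\le\binom{m(D+1)}m\le(e(D+1))^m$. Hence some $\phi$ obeys
$$\sup_v|G(v)|^2\le e\,m(D+1)/d_D.$$
For $\alpha=|\alpha|v$, we have $|\langle\alpha|\phi\rangle|^2=e^{-|\alpha|^2}|\alpha|^{2D}|G(v)|^2/D!$. The lemma now follows from $D!\ge(D/e)^D$ and $d_D\ge((m+D-1)/D)^D$. ∎

## Appendix D: Lower bounds for general states

Write $\nu=m+D-1$. Whenever $D\ge K$,
$$\nu\ge\frac{m+D}2\ge\frac{m+L}{2\Lambda}=\frac{Te^{\Lambda-1}}{2\Lambda}.\tag{D1}$$

**Theorem 2.** The observable $X=e^{-L}I$ shows that $W\ge\epsilon_0$.

For the other bound, take $D=\lceil36K\rceil\le37K$ and $X=|0\rangle\langle\phi|+|\phi\rangle\langle0|$, which has norm $1$. Put
$$R=\frac\nu{\min\{e\tau^2,D/2\}}.$$
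Then $R\ge2$ and $m\le RD/2$. For $0\le t\le\tau^2$, we have $e^{-2t}t^D\le\min\{\tau^2,D/(2e)\}^D$. By Lemma 7, for $|\alpha|\le\tau$,
$$|\langle\alpha|X|\alpha\rangle|^2\le4e\,m(D+1)R^{-D}\le2eD(D+1)R^{1-D}\le R^{-D/2}.$$
The last step uses $2eD(D+1)\le2^{D/2-1}$ for $D\ge36$.

If $D\ge6L$, then $R^{-D/2}\le2^{-3L}\le e^{-2L}$.

If $D<6L$, then $\Lambda>6$, because $D\ge36L/\Lambda$. In this case $\min\{e\tau^2,D/2\}\le3T$, so Eq. (D1) gives $R\ge e^{\Lambda-1}/(6\Lambda)\ge e^{\Lambda/5}$. Hence $R^{-D/2}\le e^{-18L/5}\le e^{-2L}$.

In both cases, $X$ is admissible. Equations (7) and (10) give $W\ge\min\{2,\sqrt{8\bar n/(37K)}\}$, and $\sqrt{8/37}>2/5$. ∎

**Theorem 3(a).** Fix $\delta>0$ and take $D=\lceil2(1+\delta)K\rceil$. Eventually $D\le L$, so $e^{-t}t^D\le T^D$ for $0\le t\le\tau^2$. Lemma 7 and Eq. (D1) give, for $|\alpha|\le\tau$,
$$\ln|\langle\alpha|\phi\rangle|^2\le\ln\big(e\,m(D+1)\big)-D\big(\Lambda-2-\ln(2\Lambda)\big)\le-2(1+\delta)L+o(L).$$
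Here we used $\ln m\le\Lambda+\ln L=o(L)$, which holds because $K\to\infty$.

The identity and the unitary $I-2|\phi\rangle\langle\phi|$ have output distance at most $4|\langle\alpha|\phi\rangle|$ on $|\alpha\rangle$. They therefore eventually obey Eq. (1). Equations (7) and (10) give
$$W(\bar n)\ge\frac{2K}{D}F(\bar n).$$
Since $2K/D\to1/(1+\delta)$ and $\delta$ is arbitrary, the claim follows. ∎

**Theorem 3(b).** We use only the first mode, in the position representation with $\hat q=(\hat a+\hat a^\dagger)/\sqrt2$. The wavefunction of $|\alpha\rangle$ has modulus $\pi^{-1/4}e^{-(q-q_\alpha)^2/2}$, where $q_\alpha=\sqrt2\,\mathrm{Re}\,\alpha$. For real $q_0$, define
$$(X\psi)(q)=\begin{cases}\psi(2q_0-q),&|q-q_0|>\sqrt L,\\0,&\text{otherwise.}\end{cases}$$
This is a Hermitian contraction. For every $\alpha$,
$$|\langle\alpha|X|\alpha\rangle|\le\frac1{\sqrt\pi}\int_{|t|>\sqrt L}e^{-t^2-(q_\alpha-q_0)^2}dt\le\mathrm{erfc}(\sqrt L)\le e^{-L},$$
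so $X$ is admissible for every $\tau$.

Put $\xi=\sqrt2(\sqrt L+L^{1/4})$, and choose $0<p\le\frac12$ with $p(1-p)=\min\{\frac14,\bar n/\xi^2\}$. Set
$$\beta_-=-p\xi,\qquad\beta_+=(1-p)\xi,\qquad q_0=\frac{\beta_-+\beta_+}{\sqrt2},\qquad\psi=\sqrt{1-p}\,|\beta_-\rangle+\sqrt p\,|\beta_+\rangle.$$
Then $1\le\|\psi\|^2\le1+e^{-L}$. The cross term in $\langle\psi|\hat n|\psi\rangle$ is negative, so $\langle\psi|\hat n|\psi\rangle\le p(1-p)\xi^2\le\bar n$. The normalised state is therefore an allowed input.

Reflection about $q_0$ exchanges the two wavepackets, and each is centred at distance $\sqrt L+L^{1/4}$ from $q_0$. Hence $\langle\beta_-|X|\beta_+\rangle\ge1-\mathrm{erfc}(L^{1/4})$. The diagonal terms $\langle\beta_\pm|X|\beta_\pm\rangle$ are non-negative, because both wavefunctions are positive. The channels of Eq. (4) now give
$$W(\bar n)\ge\frac{1-\mathrm{erfc}(L^{1/4})}{1+e^{-L}}\,4\sqrt{p(1-p)}=(1-o(1))\min\big\{2,\sqrt{8\bar n/L}\big\},$$
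uniformly in $\bar n$. ∎
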